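# Global Calibration on a Ball with a Dimension-Independent Number of Adjoint Solves under Isotropic Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process models of an objective function and its sensitivities are usually thought to need a space-filling design to be globally accurate. We show that on a Euclidean ball they do not. Suppose that the objective lies in the unit ball of a rotation-invariant reproducing kernel Hilbert space, with fixed bounds on the prior variances of values and directional derivatives. A randomised method then recovers it uniformly, with expected error ε, from a number of exact value-and-gradient evaluations that is independent of the parameter dimension $m$.

For the squared exponential kernel the optimal number, in the worst case over $m$, has order $\varepsilon^{-2}$. For Matérn kernels of smoothness $\nu>1$ its logarithm has order $\varepsilon^{-2/\nu}$. For both, at fixed small ε, forward sensitivities have cost of order $m$, and no deterministic method has cost bounded in $m$. The upper bounds extend to global minimisation. We also show that the global MAP problem for log-normal groundwater flow, with bounded prior variance and bounded linear observations, can be solved to expected accuracy ε with polynomially many solves in $1/\varepsilon$, uniformly in $m$. Only solves are counted; the remaining arithmetic can be exponential.

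## 1 Introduction

The expensive step in calibrating a differential equation model is solving it. One forward solve gives the objective $g(p)$ at a parameter $p\in\mathbb R^m$. A further linear solve gives either one directional derivative, in the forward mode, or the whole gradient, in the adjoint mode.

Cockayne and Duncan [2020] proposed accumulating sensitivity information in a Gaussian process defined over the entire parameter space. A globally accurate model of this kind would make further solves unnecessary, both for optimisation and for sampling. They did not pursue that goal. In their Section 3.4 they argue that it calls for a space-filling design, so that both modes meet the curse of dimensionality, and they restrict attention to the path of a local optimiser.

This paper determines the cost of the global model for isotropic priors on a ball. The posterior variance is indeed expensive to reduce everywhere. The actual error is much cheaper to reduce, provided that the design is random and the data are used nonlinearly. In the adjoint mode the number of solves needed is bounded independently of $m$.

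Two ideas are involved. First, isotropy and a Hilbert norm force each polynomial component of $g$ to vary appreciably in only a few, unknown, directions. Gradients at random points need not reveal them: the gradient of $(v\cdot p)^k$ at a random point has size about $m^{-(k-1)/2}$, and is hidden by terms of lower degree. Second, a Fourier coefficient along a random circle cancels those terms exactly. After rescaling, these coefficients have second moments bounded in $m$, and a bounded number of them locate the relevant directions.

### 1.1 Related Work

Kernel methods for parametric equations are usually analysed through the fill distance [Batlle et al., 2023]. For Matérn kernels in a fixed dimension, the optimal rate of global optimisation from $n$ values is $n^{-\nu/m}$ [Bull, 2011]. This is compatible with our results because its constants depend on $m$. Local methods avoid that rate but find only stationary points. Wu et al. [2023] obtain bounds linear in $m$ from noiseless values, and Ullmann et al. [2025] prove convergence for gradient-enhanced kernel models.

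Dimension-independent rates for the squared exponential kernel are known in mean square [Fasshauer et al., 2012]. These do not control minima. For the uniform norm, the closest work is that of Kunsch [2018], building on Mathé [1991]. He showed that randomisation can break the curse of dimensionality in Hilbert spaces. His method uses general linear functionals, which a solver does not supply, and their number grows with $m$. We use only values and gradients.

Finding important directions from sampled gradients is the idea of active subspaces [Constantine et al., 2014], whose guarantees are in mean square. Fornasier et al. [2012] obtain uniform guarantees for functions of a few linear forms, under a nondegeneracy condition. We assume no such structure. For quadratic $g$, our first stage is the randomised range finder [Halko et al., 2011]. We also use median-of-means estimation [Lugosi and Mendelson, 2019], and the idea of combining it with chaining [Bartl and Mendelson, 2025]. Dimension-independent approximation of parametric PDEs usually rests on decay in a known ordering of the parameters [Cohen and DeVore, 2015]. That theory treats cubes, whereas we treat balls and need no decay.

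### 1.2 Contributions

In the setting of Section 2:

- We bound the adjoint cost of a uniformly accurate model independently of $m$, for every rotation-invariant prior.
- We prove matching lower bounds, up to a constant factor for the squared exponential kernel and up to a constant in the exponent for Matérn kernels.
- We show that, for these kernels, both the adjoint mode and randomisation are necessary.
- We derive consequences for global optimisation and for a groundwater flow model.

### 1.3 Structure of the Paper

Section 2 sets out the problem and Section 3 states the main results. Section 4 treats optimisation, Section 5 treats differential equation models, and Section 6 concludes. All proofs are in Section S1.

### 1.4 Notation

The parameter space $P$ is the closed Euclidean unit ball of $\mathbb R^m$, and $S$ is its boundary, with the uniform probability measure. We write $\|\cdot\|_\infty$ for the supremum norm, $\|g\|_{C^1}=\|g\|_\infty+\sup_P|\nabla g|$, and $\|\cdot\|_q$ for $L^q$ norms. The dot product is bilinear, also on $\mathbb C^m$. For a homogeneous polynomial $Q(p)=T[p^{\otimes k}]$ with $T$ symmetric, $\|Q\|_{\mathsf{HS}}$ is the Euclidean norm of the entries of $T$. Thus $\|Q\|_\infty\le\|Q\|_{\mathsf{HS}}$. Positive constants $c,C$ may change between occurrences, and are absolute unless stated otherwise.

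## 2 Background

### 2.1 Isotropic Priors

Let $\mathcal H$ be the reproducing kernel Hilbert space of a centred Gaussian prior for $g$, with covariance κ.

**Assumption 2.1.** The space $\mathcal H$ is contained in $C^1(P)$, and $g\mapsto g(O\,\cdot)$ is an isometry of $\mathcal H$ for every orthogonal matrix $O$. For some $\Lambda\ge1$,
$$|g(p)|\le\|g\|_{\mathcal H},\qquad|\nabla g(p)|\le\sqrt\Lambda\,\|g\|_{\mathcal H}\qquad(g\in\mathcal H,\ p\in P).$$

The two bounds say that values have prior variance at most 1, and unit directional derivatives at most Λ.

**Example 2.2 (Gaussian mixtures).** Let μ be a probability measure on $(0,\infty)$ with finite mean, and
$$\kappa(p,q)=\int e^{-\lambda|p-q|^2/2}\,\mathrm d\mu(\lambda).$$
The assumption holds in every dimension with $\Lambda=\max(1,\int\lambda\,\mathrm d\mu)$. A point mass gives the squared exponential kernel. The Matérn kernel of smoothness $\nu>1$ and length-scale ℓ arises when $a/(2\lambda)$ has the Gamma$(\nu,1)$ law, where $a=2\nu/\ell^2$.

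**Example 2.3 (Priors on sensitivities).** Give the partial derivatives independent priors with a common continuous, rotation-invariant covariance $\kappa_0\le1$, with space $\mathcal H_0$. This is analogous to the prior on sensitivities in the forward example of Cockayne and Duncan. The functions with finite norm $\|g\|^2=2g(0)^2+2\sum_i\|\partial_ig\|_{\mathcal H_0}^2$ satisfy the assumption with $\Lambda=1$.

Smoothness will enter through one sequence. For $m\ge4$, let $G_j$ be the Gegenbauer polynomial of degree $j$ for $S$, with $G_j(1)=1$. A continuous, rotation-invariant, positive-definite kernel on $S$ is a nonnegative summable combination of the $G_j(x\cdot y)$ [Schoenberg, 1942]. We may therefore define
$$\kappa(rx,ry)=\sum_{j\ge0}b_j(r)G_j(x\cdot y)\quad(x,y\in S),\qquad\tau_K^2=\sup_{0<r\le1}\sum_{j>K}b_j(r).$$

### 2.2 Forward and Adjoint Information

A *forward query* returns $g(p)$ and $v\cdot\nabla g(p)$ for chosen $p\in P$ and $v$. An *adjoint query* returns $g(p)$ and $\nabla g(p)$. Answers are exact. Methods are measurable, and may be adaptive and randomised.

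Let $n_F(\varepsilon)$ and $n_A(\varepsilon)$ be the smallest numbers of queries of each type with which a method can return $\hat g$ satisfying
$$\mathbb E\|g-\hat g\|_\infty\le\varepsilon\qquad\text{whenever }\|g\|_{\mathcal H}\le1.$$
The expectation is over the method's randomness only. Throughout, $0<\varepsilon\le1$.

## 3 Global Models

### 3.1 Theoretical Analysis

Our first result requires nothing beyond Assumption 2.1.

**Theorem 3.1 (All isotropic priors).** Under Assumption 2.1, in every dimension,
$$n_A(\varepsilon)\le\exp(C\Lambda/\varepsilon^2).\tag{1}$$
More precisely, if $m\ge4$, $K\ge1$ and $\tau_K\le\varepsilon/6$, then
$$n_A(\varepsilon)\le(2^K\Lambda/\varepsilon)^C,\qquad n_F(\varepsilon)\le m\,(2^K\Lambda/\varepsilon)^C.\tag{2}$$
For each sufficiently small ε, some dimension and some such space with $\Lambda=1$ have $n_A(\varepsilon)\ge\exp(c/\varepsilon^2)$.

The cost is thus polynomial in $1/\varepsilon$ when $\tau_K$ decays geometrically. For the Matérn family, used by Cockayne and Duncan, (2) has the correct exponent.

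**Theorem 3.2 (Matérn priors).** Fix $\nu>1$ and ℓ. With constants depending only on these, for all sufficiently small ε,
$$\exp(c\varepsilon^{-2/\nu})\le\sup_m n_A(\varepsilon)\le\exp(C\varepsilon^{-2/\nu}),$$
and $m/4\le n_F(\varepsilon)\le m\exp(C\varepsilon^{-2/\nu})$ for every $m$.

For the squared exponential kernel, a finer construction gives the exact order.

**Theorem 3.3 (Squared exponential priors).** Let $\kappa(p,q)=e^{-\lambda|p-q|^2/2}$. With constants depending only on λ,
$$n_A(\varepsilon)\le C\varepsilon^{-2},\qquad n_F(\varepsilon)\le Cm\varepsilon^{-2}.$$
These bounds are attained by non-adaptive random designs, even with the error measured in $C^1$. For sufficiently small ε and every $m\ge\varepsilon^{-2}$,
$$n_A(\varepsilon)\ge c\varepsilon^{-2},\qquad n_F(\varepsilon)\ge cm\varepsilon^{-2}.$$

### 3.2 Comparison of Forward, Adjoint and Deterministic Approaches

**Choice of method.** Our upper bounds on $n_F$ use function values alone, while the lower bounds hold for arbitrary linear functionals. In the range of Theorem 3.3, therefore, function values are as useful as any scalar linear information, and an adjoint query is worth order $m$ of them.

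**Experimental design.** Randomisation cannot be dropped.

**Proposition 3.4 (Deterministic designs).** Fix a kernel from Example 2.2 and an integer $k\ge2$. There is $\beta>0$ such that the following holds for all $m\ge k$. Given at most $\frac12\lfloor m/k\rfloor^k$ linear functionals, some $g$ with $\|g\|_{\mathcal H}\le1$ is annihilated by all of them and has $\min_Pg\le-\beta/2$. Consequently, deterministic approximation or minimisation with error below $\beta/2$ needs at least of order $m^{k-1}$ adjoint queries as $m\to\infty$.

**The posterior mean.** The proposition implies that, for every design of this size, the posterior standard deviation is at least $\beta/2$ somewhere. Nevertheless, a few more evaluations turn our estimate into an accurate posterior mean. They are chosen by a variant of the greedy rule of Schaback and Wendland [2000].

**Corollary 3.5.** Under Assumption 2.1, suppose that $\|g\|_{\mathcal H}\le1$ and that $\hat g$ is known with $\|g-\hat g\|_\infty\le\varepsilon$. After at most $\varepsilon^{-2}$ further evaluations, the posterior mean $\bar a$ given all the data satisfies $\|g-\bar a\|_\infty\le3\varepsilon$. If all functions in the unit ball of $\mathcal H$ have $L$-Lipschitz gradients, then also $\sup_P|\nabla g-\nabla\bar a|\le(6+2L)\sqrt\varepsilon$.

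In Example 2.2 one can take $L^2=3\int\lambda^2\,\mathrm d\mu$. This is finite for the Matérn 5/2 kernel.

## 4 Optimisation

Let $n_A^{\rm opt}(\varepsilon)$ be the smallest number of adjoint queries needed to return $\hat p\in P$ with $\mathbb E\,g(\hat p)-\min_Pg\le\varepsilon$ whenever $\|g\|_{\mathcal H}\le1$. Minimising $\hat g$ to within ε gives
$$n_A^{\rm opt}(3\varepsilon)\le n_A(\varepsilon).\tag{3}$$
Thus global, nonconvex calibration has dimension-independent cost under Assumption 2.1. Asking only for a minimiser does not improve the exponents.

**Theorem 4.1 (Global calibration).** As $\varepsilon\to0$, a fixed squared exponential kernel has
$$\sup_mn_A^{\rm opt}(\varepsilon)=\varepsilon^{-2+o(1)}.$$
For a fixed Matérn kernel with $\nu>1$, the logarithm of $\sup_mn_A^{\rm opt}(\varepsilon)$ has order $\varepsilon^{-2/\nu}$.

The same model serves for sampling. If $\|g-\hat g\|_\infty\le\varepsilon$ and $\pi_0$ is any probability measure on $P$, the normalisations of $e^{-g}\pi_0$ and $e^{-\hat g}\pi_0$ have density ratio in $[e^{-2\varepsilon},e^{2\varepsilon}]$.

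## 5 Applications

### 5.1 Analytic Models

For differential equations it is convenient to check a condition on Taylor coefficients.

**Theorem 5.1.** Let $M,A\ge1$ and $\rho>0$ be known, and suppose that:

1. for $|p|<1/A$, $g=\sum_kQ_k$ with $Q_k$ homogeneous of degree $k$ and $\|Q_k\|_{\mathsf{HS}}\le MA^k$;
2. for each $p\in P$, the function $t\mapsto g(tp)$ extends holomorphically, with modulus at most $M$, to $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[-1,1])<\rho\}$.

Then $(2M/\varepsilon)^C$ adjoint queries give $\mathbb E\|g-\hat g\|_{C^1}\le\varepsilon$, where $C$ depends only on $A$ and ρ.

### 5.2 Groundwater Flow Model

Let $D$ be a bounded Lipschitz domain and $u_b\in H^1(D)$. Let $V\subset H^1(D)$ be a closed subspace on which $\|\nabla\cdot\|_{L^2}$ is an equivalent norm. Define $u(p)\in u_b+V$ by
$$\int_De^{p\cdot\psi(x)}\,\nabla u(p)\cdot\nabla v\,\mathrm dx=0\qquad(v\in V),$$
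where $\psi:D\to\mathbb R^m$ is measurable. Under the prior $p\sim\mathcal N(0,I)$, the log-conductivity at $x$ has variance $|\psi(x)|^2$.

Given finitely many bounded linear observations $\mathcal O$ on $H^1(D)$, and data $y$, put $\Phi(p)=|\mathcal Ou(p)-y|^2$. The maximum a posteriori (MAP) problem is to minimise $\Phi(p)+|p|^2$ over $\mathbb R^m$. This is the groundwater example of Cockayne and Duncan, with log-normal conductivity and with bounded observations, such as local averages, replacing point values.

**Corollary 5.2.** Suppose that $|\psi(x)|\le\sigma$ on $D$. A randomised method using $(2/\varepsilon)^C$ exact forward and adjoint solves returns a point whose expected objective is within ε of the global minimum. The constant $C$ depends only on $D,V,u_b,\mathcal O,y$ and σ.

No smoothness or spectral decay of the prior is needed, and σ need not be small.

## 6 Conclusion

On a ball, under an isotropic prior, a global model and a global minimiser can be obtained from a dimension-independent number of adjoint solves. Three restrictions matter.

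- The norm of $g$ is bounded, and the radius of the ball is fixed in units of the length-scale. A cube of diameter $\sqrt m$ is not covered.
- The methods amplify signals as small as $m^{-K/2}$, and those of Theorems 3.3 and 5.1 use high-order differences. We make no claim at a fixed noise level.
- The reconstruction uses nets of exponential size, and the cost of minimising $\hat g$ is not counted.

A practical reconstruction is the main open question. Another is how to quantify its uncertainty, since Proposition 3.4 shows that the Gaussian posterior variance cannot register the accuracy attained.

## References

- D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.
- P. Batlle, Y. Chen, B. Hosseini, H. Owhadi and A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962, 2023.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12, 2011.
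- J. Cockayne and A. B. Duncan. Probabilistic gradients for fast calibration of differential equation models. arXiv:2009.04239, 2020.
- A. Cohen and R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numer.* 24, 2015.
- P. G. Constantine, E. Dow and Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.* 36, 2014.
- F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- G. E. Fasshauer, F. J. Hickernell and H. Woźniakowski. On dimension-independent rates of convergence for function approximation with Gaussian kernels. *SIAM J. Numer. Anal.* 50, 2012.
- M. Fornasier, K. Schnass and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.* 12, 2012.
- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
- S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity* 8, 1992.
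- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27, 1928.
- R. J. Kunsch. Breaking the curse for uniform approximation in Hilbert spaces via Monte Carlo methods. *J. Complexity* 48, 2018.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions. *Found. Comput. Math.* 19, 2019.
- P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity* 7, 1991.
- A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
- R. Schaback and H. Wendland. Adaptive greedy techniques for approximate solution of large RBF systems. *Numer. Algorithms* 24, 2000.
- I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.
- S. Ullmann, T. Ehring, R. Herkert and B. Haasdonk. A trust-region framework for optimization using Hermite kernel surrogate models. arXiv:2507.01729, 2025.
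- K. Wu, K. Kim, R. Garnett and J. R. Gardner. The behavior and convergence of local Bayesian optimization. arXiv:2305.15572, 2023.

# Supplementary Material

## S1 Proofs

We use three groups of standard facts.

**(F1)** A polynomial $Q$ of degree at most $k$ satisfies $\sup_P|\nabla Q|\le k^2\|Q\|_\infty$. If it is homogeneous, $k$ may replace $k^2$ [Kellogg, 1928]. Along a great circle its derivative is at most $k\sup_S|Q|$, by Bernstein's inequality. The unit ball and sphere of $\mathbb R^d$ have η-nets of size at most $(1+2/\eta)^d$.

**(F2)** A real or complex polynomial $X$ of degree at most $k$ in Gaussian variables satisfies $\|X\|_4\le3^{k/2}\|X\|_2$ [Janson, 1997, Chapter 5]. Hölder's inequality then gives $\|X\|_2\le3^k\|X\|_1$. By polar coordinates, the first inequality also holds on $S$ for homogeneous polynomials.

**(F3)** Let $N_j$ be the dimension of the spherical harmonics of degree $j$. Their projection kernel is $N_jG_j(x\cdot y)$. Each such harmonic $Y$, viewed as a homogeneous harmonic polynomial, satisfies on $S$
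$$\|Y\|_\infty\le\sqrt{N_j}\,\|Y\|_2,\qquad\|\nabla Y\|_2^2=j(2j+m-2)\|Y\|_2^2.$$
Moreover $N_j=\frac{2j+m-2}{j+m-2}\binom{j+m-2}{j}$ [Dai and Xu, 2013, Chapter 1]. For $m\ge4$ and $j\ge1$ it follows that
$$2^{-j}(1+m/j)^j\le N_j\le e^j(1+m/j)^j,\qquad N_{2j}\ge C^{-j}N_j^2.$$
The ratio
$$\frac{N_{j+1}}{N_j}=\frac{(2j+m)(j+m-2)}{(2j+m-2)(j+1)}$$
increases with $m$ and equals $(j+2)^2/(j+1)^2$ at $m=4$. Hence $N_j/(j+1)^2$ is nondecreasing in $j$ for $m\ge4$.

### S1.1 Lemmas

Call a finite set $Z$ *norming* for a finite-dimensional space $\mathcal Q$ of functions if $\|q\|_\infty\le2\max_Z|q|$ for all $q\in\mathcal Q$.

**Lemma S1.** Suppose that $\mathcal Q$ has a norming set of size at most $2^b$, with $b\ge3$ odd. From $n\ge b$ independent copies of a random function $V$ with $\mathbb EV=q\in\mathcal Q$ and $\sup_x\mathbb EV(x)^2\le\sigma^2$, one can construct $\hat q\in\mathcal Q$ with
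$$(\mathbb E\|q-\hat q\|_\infty^2)^{1/2}\le C\sigma\sqrt{b/n}.$$
The construction does not use σ. Perturbing each copy by at most η adds at most $4\eta$ to the bound.

*Proof.* Form $b$ groups of size $s=\lfloor n/b\rfloor$, and take the median of the group means at each point of $Z$. Let Δ be the largest error of these medians. For $t\ge4$, Chebyshev's inequality and union bounds give
$$\mathbb P(\Delta>t\sigma/\sqrt s)\le2^b\,2^b\,(t^{-2})^{b/2}=(4/t)^b.$$
Hence $\mathbb E\Delta^2\le48\sigma^2/s$. A best uniform fit $\hat q$ to the medians on $Z$ has $\|q-\hat q\|_\infty\le4\Delta$. The perturbation moves each median by at most η. ∎

**Lemma S2.** Let $\xi,\xi_1,\dots,\xi_n$ be independent and identically distributed in $\mathbb C^m$, with $\mathbb E|\xi|^2\le\sigma^2$. There is $\delta=\delta(\xi_1,\dots,\xi_n)\ge0$ with $\mathbb E\delta\le8\sigma/\sqrt n$ such that
$$\|v\cdot\xi\|_1\le\frac{\sqrt2}n\sum_i|v\cdot\xi_i|+\delta|v|\qquad\text{for all }v\in\mathbb R^m.$$

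*Proof.* For real ξ, symmetrisation and contraction [Ledoux and Talagrand, 1991, Theorem 4.12] give, with independent random signs,
$$\mathbb E\sup_{|v|\le1}\Big|\|v\cdot\xi\|_1-\frac1n\sum_i|v\cdot\xi_i|\Big|\le\frac4n\,\mathbb E\Big|\sum_i\pm\xi_i\Big|\le\frac{4\sigma}{\sqrt n}.$$
Apply this to the real and imaginary parts. ∎

#### Recovery on a sphere

For the next three lemmas let $m\ge4$ and $K\ge1$. Let $(u,w)$ be a uniformly random orthonormal pair. For $l=0,\dots,2K$, put $\theta_l=2\pi l/(2K+1)$ and $y_l=u\cos\theta_l+w\sin\theta_l$. For scalar- or vector-valued $h\in L^2(S)$ and $x\in S$, define
$$c_k(h)=\frac{\sqrt{N_k}}{2K+1}\sum_lh(y_l)e^{-ik\theta_l},\qquad W_k(x)=\sqrt{N_k}\,\big(x\cdot(u+iw)\big)^k.$$
Write $h_k$ for the harmonic component of degree $k$, and $h_{\ge k}=\sum_{j\ge k}h_j$.

**Lemma S3.** For $0\le k\le K$ and $q\ge1$,
$$\mathbb E[c_k(h)W_k(x)]=h_k(x),\qquad\|c_k(h)\|_q\le\sqrt{N_k}\,\|h_{\ge k}\|_q,\qquad\|W_k(x)\|_4\le C^k.$$

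*Proof.* The vector $e^{-i\theta_l}(u+iw)$ has the law of $u+iw$, and its real part is $y_l$. The expectation therefore equals $N_k\mathbb E[h(u)(x\cdot(u+iw))^k]$. Given $u$, the mean of $(x\cdot(u+iw))^k$ is a homogeneous harmonic polynomial in $x$. It is invariant under rotations fixing $u$, and equals 1 at $x=u$. So it is $G_k(x\cdot u)$ on $S$, and (F3) gives the first claim.

On the circle, a harmonic of degree below $k$ has only frequencies of modulus below $k$. None is congruent to $k$ modulo $2K+1$. Hence $c_k(h)=c_k(h_{\ge k})$. The second claim follows because each $y_l$ is uniform on $S$.

Finally, $|x\cdot(u+iw)|^2$ has the Beta$(1,m/2-1)$ law, so
$$\mathbb E|x\cdot(u+iw)|^{4k}=\prod_{j=1}^{2k}\frac j{m/2+j-1}\le\Big(\frac{4k}{m+k}\Big)^{2k}.\tag{S1}$$
Combine this with the upper bound on $N_k$. ∎

Now let Assumption 2.1 hold, let $\|g\|_{\mathcal H}\le1$, and fix $0<r\le1$. Expand $f(x)=g(rx)$ on $S$ as $\sum_jY_j$, and put $\alpha_j=\sqrt{N_j}\|Y_j\|_2$. The function $f$ lies in the unit ball for the restricted kernel, which means that $\sum_j\alpha_j^2/b_j(r)\le1$. Since $\sum_jb_j(r)\le1$, Cauchy–Schwarz gives
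$$\sum_j\alpha_j\le1,\qquad\Big\|\sum_{j>K}Y_j\Big\|_\infty\le\sum_{j>K}\alpha_j\le\tau_K.\tag{S2}$$

The same bounds hold on the unit sphere of any subspace of dimension at least 4, for the harmonics of that sphere. Indeed, by Schoenberg's theorem the restriction of $G_j$ is a convex combination of that sphere's Gegenbauer polynomials of degrees at most $j$. The tail of the kernel therefore cannot increase.

**Lemma S4.** On the unit sphere of a subspace of dimension $d\ge4$, $CK^2dn$ values of $f$ give $\hat f$ with $\|f-\hat f\|_\infty\le\tau_K+R$, where $R\ge0$ and $\mathbb ER\le C^Kn^{-1/2}$.

*Proof.* By the preceding paragraph we may take $d=m$. Let $1\le k\le K$. For $k\le j<2k$, (F2) gives $\|Y_j\|_4\le3^k\alpha_jN_k^{-1/2}$. For $j\ge2k$, (F3) gives
$$\|Y_j\|_4\le(\|Y_j\|_2\|Y_j\|_\infty)^{1/2}\le\alpha_jN_{2k}^{-1/4}\le C^k\alpha_jN_k^{-1/2}.$$
Summing and using Lemma S3, we obtain $\|c_k(f)\|_4\le C^k$. Also $|c_0(f)|\le1$. Hence
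$$V(x)=\operatorname{Re}\sum_{k\le K}c_k(f)W_k(x)$$
has mean $\sum_{k\le K}Y_k(x)$ and second moment at most $C^K$. Each copy costs $2K+1$ values.

By (F1), a geodesic $1/(2K)$-net, of size at most $(CK)^d$, is norming for polynomials of degree at most $K$. Apply Lemma S1 with $CKdn$ copies, and then (S2). ∎

**Lemma S5.** With $CK^3n^2$ adjoint queries one obtains $\hat f$ on $S$ with $\|f-\hat f\|_\infty\le3\tau_K+R$, where $R\ge0$ and $\mathbb ER\le C^Kn^{-1/4}$.

*Proof.* If $m\le2Kn+4$, use Lemma S4. Assume otherwise.

*Filtering the gradients.* By (F3),
$$\|\nabla Y_{j+1}\|_2^2\le2(j+1)^2\alpha_{j+1}^2/N_j.$$
Since $N_j/(j+1)^2$ is nondecreasing, $H=\sum_j\nabla Y_{j+1}$ converges in $L^2(S)$ and $\|H_{\ge k}\|_2^2\le2(k+1)^2/N_k$. Its component of degree $k$ is $\nabla Y_{k+1}$. Lemma S3 gives $\|c_k(H)\|_2\le\sqrt2(k+1)$.

The tangential part of $H$ is almost everywhere the tangential gradient of $f$. Let $\Pi^\perp$ project onto $\operatorname{span}(u,w)^\perp$. Since $\Pi^\perp y_l=0$, almost surely $\Pi^\perp H(y_l)=r\Pi^\perp\nabla g(ry_l)$. Thus $2K+1$ adjoint queries determine all the vectors
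$$\xi^{(k)}=\Pi^\perp c_k(H),\qquad0\le k<K.$$
Draw $n$ independent circles. Let $E$ be spanned by the real and imaginary parts of the resulting vectors, so that $\dim E\le2Kn$.

*Directions outside $E$.* Fix this sample and a unit vector $v\perp E$, and take norms over a fresh circle. Lemma S2 gives $\|v\cdot\xi^{(k)}\|_1\le\delta_k$, where $\delta_k$ does not depend on $v$ and $\mathbb E\delta_k\le CK/\sqrt n$. By (S1), $\|v-\Pi^\perp v\|_4\le2/\sqrt m$. Write
$$v\cdot c_k(H)=v\cdot\xi^{(k)}+(v-\Pi^\perp v)\cdot c_k(H).$$
Lemma S3, Hölder's inequality and $\|X\|_{4/3}^2\le\|X\|_1\|X\|_2$ now give
$$|v\cdot\nabla Y_{k+1}(x)|\le\big(\|v\cdot\xi^{(k)}\|_{4/3}+\|v-\Pi^\perp v\|_4\|c_k(H)\|_2\big)\|W_k(x)\|_4\le C^K\big(\sqrt{\delta_k}+m^{-1/2}\big).$$
By homogeneity this holds for all $x\in P$. So every unit derivative of $\sum_{j\le K}Y_j$ orthogonal to $E$ is bounded on $P$ by a random variable $R_1$ with $\mathbb ER_1\le C^Kn^{-1/4}$.

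*Reconstruction.* Choose $E'\supset E$ of dimension $2Kn+4$ and a unit vector $e\in E'\cap E^\perp$. With $\Pi_E$ the projection onto $E$, put
$$\pi(x)=\Pi_Ex+|x-\Pi_Ex|\,e.$$
For $x\in S$ we have $\pi(x)\in S\cap E'$ and $x-\pi(x)\perp E$. Hence $|f(x)-f(\pi(x))|\le2\tau_K+2R_1$. Apply Lemma S4 on $S\cap E'$ with fresh randomness, and compose its output with π. ∎

#### Recovery of a Taylor term

**Lemma S6.** Let $F=\sum_jQ_j$ satisfy condition 1 of Theorem 5.1, and let $\|Q_k\|_{\mathsf{HS}}\le t$ with $t$ known. For $k,n\ge1$, either $Ck^3n$ gradients or $Ck^3mn$ values of $F$, at non-adaptive random points, give a homogeneous polynomial $\hat Q_k$ of degree $k$ with
$$\mathbb E\|Q_k-\hat Q_k\|_{C^1}\le C^kt/\sqrt n.$$

*Proof.* Scale so that $t=1$, and write $Q=Q_k$. By (F1) it suffices to bound the supremum norm.

*An averaging formula.* Let $z$ be a standard complex Gaussian vector, and let $U$ be a real homogeneous polynomial of degree $j$. Orthogonality of monomials gives $\mathbb E|U(z)|^2=j!\|U\|_{\mathsf{HS}}^2$.

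For real $x\ne0$, put $\zeta=z\cdot x/|x|$. The part of $z$ orthogonal to $x$ is independent of ζ and circularly symmetric. Thus $\mathbb E[U(z)\mid\zeta]=\zeta^jU(x/|x|)$. Since $\mathbb E|\zeta|^j=\Gamma(1+j/2)$,
$$U(x)=\mathbb E\Big[\frac{U(z)}{\sqrt{j!}}\,w_j(z,x)\Big],\qquad w_j(z,x)=\frac{\sqrt{j!}\,|x|^j}{\Gamma(1+j/2)}\Big(\frac{\bar\zeta}{|\zeta|}\Big)^j.\tag{S3}$$
This extends to $x=0$. The duplication formula for Γ gives $|w_j|\le2^{j/2}$ on $P$.

*Access through real queries.* Write $z=z'+iz''$. The polynomial $s\mapsto Q(z'+sz'')$ is determined by its values at $s=0,\dots,k$. For real $y$,
$$Q(y)=\lim_{h\to0}\frac1{k!\,h^k}\sum_{l=0}^k(-1)^{k-l}\binom klF(lhy),$$
at a rate controlled by $M,A,k$ and $|y|$ alone. So $(k+1)^2$ values give $Q(z)$ to any prescribed accuracy. Likewise $k^2$ gradients give
$$\xi=\frac{\nabla Q(z)}{k\sqrt{(k-1)!}},\qquad\mathbb E|\xi|^2\le1.$$
We compute both to accuracy $1/n$.

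*Values.* Apply Lemma S1 to the real part of the integrand in (S3), with $U=Q$. Use $Ckmn$ copies and a $1/(2k)$-net of $P$.

*Gradients, first stage.* By (S3) and (F2), for $y\in P$ the variable
$$V(y,v)=k\operatorname{Re}\big[(v\cdot\xi)\,w_{k-1}(z,y)\big]$$
satisfies
$$\mathbb EV(y,v)=v\cdot\nabla Q(y),\qquad\|V(y,v)\|_2\le C^k\|v\cdot\xi\|_1.\tag{S4}$$
From $n$ computed copies $\tilde\xi_i$, form $\Sigma=n^{-1}\sum_i\operatorname{Re}(\tilde\xi_i\tilde\xi_i^*)$. It has rank at most $2n$, and $\mathbb E\operatorname{tr}\Sigma\le4$. Lemma S2 gives δ with $\mathbb E\delta\le C/\sqrt n$ and
$$\|v\cdot\xi\|_1\le(2v^\top\Sigma v)^{1/2}+\delta|v|\qquad(v\in\mathbb R^m).\tag{S5}$$

Let $J$ be least with $2^J\ge2n$. For $0\le j\le J$, let $E_j$ be spanned by the leading $\min(2^j,m)$ eigenvectors of Σ, with projection $\Pi_j$. Put $E_{-1}=\{0\}$, $L_j=E_j\cap E_{j-1}^\perp$ and $s_j=\sup_{v\in P\cap L_j}\|v\cdot\xi\|_1$.

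The ordered eigenvalues, extended by zeros, satisfy $\lambda_1+\sum_{j\ge1}2^j\lambda_{2^{j-1}+1}\le C\operatorname{tr}\Sigma$. Hence (S5) yields
$$\mathbb E\Big(\sum_{j\le J}2^js_j^2\Big)^{1/2}\le C\,\mathbb E\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt n\,\delta\big)\le C.\tag{S6}$$
Since Σ vanishes on $E_J^\perp$, (S4) and (S5) also give $|Q(x)-Q(\Pi_Jx)|\le C^k\delta$ on $P$.

*Gradients, second stage.* Condition on the first stage. Let $q_j(y,v)=v\cdot\nabla Q(y)$ on $(P\cap E_j)\times(P\cap L_j)$. It belongs to the space of polynomials homogeneous of degree $k-1$ in $y$ and linear in $v$. By (F1), a product of $1/(2k)$-nets is norming for this space, and the logarithm of its size is at most $Ck2^j$.

Use the same $Ckn$ fresh copies of $V$ for every $j$. Lemma S1 gives $\hat q_j$ with conditional root mean square error at most
$$C^k\big(s_j\sqrt{2^j/n}+1/n\big).$$
With $x_j=(\Pi_j-\Pi_{j-1})x$, set
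$$\hat Q(x)=\sum_{j=0}^J\int_0^1\hat q_j(\Pi_{j-1}x+sx_j,\,x_j)\,\mathrm ds.$$
This is a homogeneous polynomial of degree $k$. With $q_j$ in place of $\hat q_j$, the sum telescopes to $Q(\Pi_Jx)$. Since $\sum_j|x_j|^2\le1$,
$$\|Q-\hat Q\|_\infty\le C^k\delta+\Big(\sum_j\|q_j-\hat q_j\|_\infty^2\Big)^{1/2}.$$
Take expectations and use (S6). ∎

#### Tools for lower bounds

The next lemma is a standard Gaussian averaging argument, going back to Heinrich [1992].

**Lemma S7.** Suppose that $\|h\|_\infty\ge\beta\|h\|_{\mathcal H}$ on a subspace of dimension $d$. Any randomised method using at most $d/2$ adaptively chosen linear functionals has worst-case expected uniform error at least $\beta/16$.

*Proof.* Fix the method's randomness. Let $g=X/(4\sqrt d)$, with $X$ standard Gaussian on the subspace. Let Π project onto the span of the observed functionals' representers in that subspace. Orthonormalising these successively shows that, given the data, $(I-\Pi)X$ is standard Gaussian in dimension at least $d/2$.

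Reflecting this component preserves the data, the conditional law and the norm. By the triangle inequality, the expected error on the event $\|g\|_{\mathcal H}\le1$ is at least
$$\beta\,\mathbb E\big[\|(I-\Pi)g\|_{\mathcal H}\mathbf 1_{\|g\|_{\mathcal H}\le1}\big]\ge\beta\big(\mathbb E\|(I-\Pi)g\|_{\mathcal H}-\mathbb E\|g\|_{\mathcal H}^2\big)\ge\beta\Big(\frac18-\frac1{16}\Big).$$
Average over the method's randomness. ∎

**Lemma S8.** There is a smooth radial positive-definite function φ on $\mathbb R^m$, with $\phi(0)=1$ and $\phi(p)=0$ for $|p|\ge1/4$, such that:

1. $-\partial_1^2\phi(0)\le Cm$, and the Matérn norm of φ is at most $C_{\nu,\ell}\,m^{\nu/2}$;
2. if the unit ball of $\mathcal H$ contains the restrictions of all translates of $h\phi$, then $n_A^{\rm opt}(\varepsilon)\ge2^{m-1}$ for $\varepsilon<h/2$.

*Proof.* Fix an even characteristic function in $C_c^\infty(-1/4,1/4)$, such as a normalised autocorrelation. Its law has a bounded density and all moments. Let $\eta\in\mathbb R^m$ have independent coordinates with this law. Independently, let $O$ be a uniformly random orthogonal matrix and let $\log t$ be uniform on $[0,1]$. Take φ to be the characteristic function of
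$$\omega=t\sqrt m\,O\eta.$$
Some coordinate of $O^\top p$ has modulus at least $|p|/\sqrt m$, which gives the support property. Also $-\partial_1^2\phi(0)=\mathbb E\omega_1^2\le Cm$ and $\mathbb E|\omega|^{2\nu}\le C_\nu m^{2\nu}$. The density $q$ of ω is radial and at most $(C/\sqrt m)^m$. The density of $\log|\omega|$ is at most 1.

The squared Matérn norm of φ is $\int q^2/s$, where
$$s(\omega)=\frac{\Gamma(\nu+m/2)}{\Gamma(\nu)(\pi a)^{m/2}}\,(1+|\omega|^2/a)^{-\nu-m/2}$$
is the spectral density. Let constants now depend on ν and ℓ. For $|\omega|^2\le m$, Stirling's formula gives $s\ge c^m$. This region contributes at most $(C/\sqrt m)^m$, which is bounded in $m$.

For $|\omega|^2=ay\ge m$, the density of $\log|\omega|$ under $s$ is
$$\frac{2\Gamma(\nu+m/2)}{\Gamma(\nu)\Gamma(m/2)}\,y^{-\nu}(1+1/y)^{-\nu-m/2}\ge c\,m^\nu|\omega|^{-2\nu}.$$
Both $q$ and $s$ are radial, so $q/s\le Cm^{-\nu}|\omega|^{2\nu}$ there. This region contributes at most $Cm^\nu$, proving the first claim.

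For the second, volume comparison gives $2^m$ points $z_i\in P$ at mutual distance at least $1/2$. Fix the randomness of a method with fewer than $2^{m-1}$ queries, and run it on $g=0$. At least half of the open balls of radius $1/4$ about the $z_i$ contain neither a query nor the output. For each of these, its error on $-h\phi(\cdot-z_i)$ is $h$. Average over $i$ and the randomness. ∎

### S1.2 Proofs of Main Results

**Proof of Theorem 3.1.** Let $m\ge4$ and $I=\lceil4\sqrt\Lambda/\varepsilon\rceil$. Apply Lemma S5 at each radius $i/I$, $1\le i\le I$, and extend to $P$ by moving to a nearest such sphere. The expected error is at most
$$\varepsilon/4+3\tau_K+IC^Kn^{-1/4}.$$
Taking $n=\lceil(4IC^K/\varepsilon)^4\rceil$ proves the adjoint bound in (2). Lemma S4 with $d=m$ gives the forward bound in the same way.

By Assumption 2.1, $\|\kappa(\cdot,rx)-\kappa(\cdot,ry)\|_{\mathcal H}^2\le\Lambda|x-y|^2$. Equivalently,
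$$\sum_jb_j(r)(1-G_j(t))\le\Lambda(1-t).$$
Since $G_j'(1)=j(j+m-2)/(m-1)\ge j$, Fatou's lemma gives $\sum_jjb_j(r)\le\Lambda$. Thus $\tau_K^2\le\Lambda/K$, and $K=\lceil36\Lambda/\varepsilon^2\rceil$ yields (1). For $m\le3$, a grid of $(C\sqrt\Lambda/\varepsilon)^3$ values suffices.

For the lower bound, use the kernel $(c/m)\phi(p-q)$ from Lemma S8. It satisfies Assumption 2.1 with $\Lambda=1$, and its unit ball contains the translates of $\sqrt{c/m}\,\phi$. Take $m$ to be a small multiple of $\varepsilon^{-2}$, and use Lemma S8 and (3). ∎

**Proof of Theorem 3.2.** For a Gaussian mixture,
$$\kappa(rx,ry)=\sum_j\mathbb P(J_r=j)\,(x\cdot y)^j,$$
where $J_r$ is Poisson with mean $\lambda r^2$ and $\lambda\sim\mu$. By Schoenberg's theorem, $t^j$ is a convex combination of $G_0,\dots,G_j$. Hence
$$\tau_K^2\le\mathbb P(J_1>K)\le\mu(\lambda>K/4)+e^{-cK}\le CK^{-\nu}$$
in the Matérn case. Now (2), or a grid when $m\le3$, gives the upper bounds.

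Lemma S8 applies with $h=cm^{-\nu/2}$. Taking $m$ to be a small multiple of $\varepsilon^{-2/\nu}$ gives
$$\sup_mn_A^{\rm opt}(\varepsilon)\ge\exp(c\varepsilon^{-2/\nu}),\tag{S7}$$
and (3) transfers this to $n_A$.

For $n_F$, consider the representers of the derivatives at the origin,
$$h_v(p)=(v\cdot p)\int\lambda e^{-\lambda|p|^2/2}\,\mathrm d\mu.$$
They form a space of dimension $m$, with $\|h_v\|_{\mathcal H}^2=|v|^2\int\lambda\,\mathrm d\mu$ and $\|h_v\|_\infty\ge c|v|$. A forward query supplies two functionals, so Lemma S7 gives $n_F\ge m/4$. ∎

**Proof of Theorem 3.3.** Expanding $e^{\lambda p\cdot q}$ shows that $\mathcal H$ consists of the functions $g=e^{-\lambda|p|^2/2}F$, where
$$F=\sum_kQ_k,\qquad\|g\|_{\mathcal H}^2=\sum_kk!\,\lambda^{-k}\|Q_k\|_{\mathsf{HS}}^2.$$
On the unit ball, $\|Q_k\|_{\mathsf{HS}}\le t_k=\sqrt{\lambda^k/k!}$. A query of $g$ determines the same query of $F$.

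Evaluate $Q_0=g(0)$. For $k\ge1$, apply Lemma S6 with $n_k=\lfloor n2^{-k}\rfloor$, setting $\hat Q_k=0$ if $n_k=0$. In either case the expected $C^1$ error is at most $C^kt_k/\sqrt n$. The total cost is at most $1+Cn\sum_kk^32^{-k}$ adjoint queries, or $m$ times as many values. Since $\sum_kC^kt_k<\infty$, the upper bounds follow.

For the lower bounds, let $r\le m/2$ and write $p=(p',p'')\in\mathbb R^r\times\mathbb R^{m-r}$. The functions
$$g_B(p)=e^{-\lambda|p|^2/2}\,p'\cdot Bp''$$
form a space of dimension at least $rm/2$. Their norm is the Frobenius norm of $B$ divided by λ. Since $B$ has rank at most $r$,
$$\|g_B\|_\infty\ge\tfrac12e^{-\lambda/2}\|B\|_{\rm op}\ge\frac{\lambda e^{-\lambda/2}}{2\sqrt r}\,\|g_B\|_{\mathcal H}.$$
For $r=\lfloor c\varepsilon^{-2}\rfloor$, Lemma S7 shows that more than $rm/4$ functionals are needed. A forward query supplies two and an adjoint query supplies $m+1$. ∎

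**Proof of Proposition 3.4.** Choose $\lambda_0>0$ with $\mu([\lambda_0,\infty))>0$. Let $d=\lfloor m/k\rfloor$ and $N=d^k$, and let $p^{(1)},\dots,p^{(k)}$ be disjoint blocks of $d$ coordinates. Define
$$\Theta(p)=\lambda_0^{k/2}\Big(\int_{\lambda\ge\lambda_0}e^{-\lambda|p|^2/2}\,\mathrm d\mu\Big)\,p^{(1)}\otimes\dots\otimes p^{(k)}\in\mathbb R^N.$$
Keep only these multilinear monomials in the expansion of $e^{\lambda p\cdot q}$, and apply Cauchy–Schwarz in λ. This shows that $\kappa(p,q)-\Theta(p)\cdot\Theta(q)$ is positive semidefinite. Hence $g_X=X\cdot\Theta$ has $\|g_X\|_{\mathcal H}\le|X|$.

For each coordinate vector $e_I$ of $\mathbb R^N$, there is a point $p_I\in S$, with $k$ entries equal to $k^{-1/2}$, such that $\Theta(p_I)=\beta e_I$. Here $\beta>0$ is independent of $m$.

Let Π project onto the space of those $X$ for which the given functionals annihilate $g_X$. Its trace is at least $N/2$, so $e_I\cdot\Pi e_I\ge1/2$ for some $I$. Then $X=-\Pi e_I$ gives the required function.

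For a deterministic method, apply this to its queries on the zero function. For approximation, $g_X$ and $-g_X$ give the same data. For minimisation, include evaluation at the output point among the functionals. In both cases $n(m+1)+1>N/2$ is necessary. ∎

**Proof of Corollary 3.5.** The posterior mean is the orthogonal projection of $g$ onto the span of the data's representers. While some $p$ has $|\hat g(p)-\bar a(p)|>2\varepsilon$, evaluate $g(p)$ and update. Each update changes $\bar a(p)$ by more than ε, so it has norm greater than ε. The updates are orthogonal, so there are at most $\varepsilon^{-2}$ of them.

At termination, $h=g-\bar a$ has $\|h\|_\infty\le3\varepsilon$ and $\|h\|_{\mathcal H}\le1$. For $p,q\in P$ and $0<t\le1$, Taylor's theorem gives
$$|\nabla h(p)\cdot(q-p)|\le6\varepsilon/t+2Lt.$$
If $\nabla h(p)\neq0$, take $t=\sqrt\varepsilon$ and $q=\pm\nabla h(p)/|\nabla h(p)|$, and subtract. ∎

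**Proof of Theorem 4.1.** By (3), (S7) and Theorems 3.2 and 3.3, only the squared exponential lower bound remains. We use a spiked tensor, as in Montanari and Richard [2014]. Fix $k\ge3$, take $m=kd$, and keep the notation of the proof of Proposition 3.4. Constants may depend on $k$ and λ.

Let $Z\sim\mathcal N(0,I_N/(100N))$. A product of $1/(2k)$-nets is norming for $k$-linear forms and has size at most $e^{Cd}$. Hence $\mathbb E\|g_Z\|_\infty\le C\sqrt{d/N}$. For $h=C'\sqrt{d/N}$ with $C'$ large, the event
$$\mathcal E=\{|Z|\le1/2,\ \|g_Z\|_\infty\le h\}$$
has probability at least 0.9.

Put $\gamma=4h/\beta$, which is at most $1/2$ for large $d$. Let $X=Z-\gamma e_I$, with $I$ uniform and independent of $Z$. On $\mathcal E$ we have $\|g_X\|_{\mathcal H}\le1$ and $\min g_X\le-3h$. Also $g_X(\hat p)\ge-2h$ unless
$$e_I\cdot\Theta(\hat p)>\beta/4.\tag{S8}$$
Since $|\Theta|\le C$, any given $\hat p$ satisfies (S8) for at most $C$ indices.

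Fix the randomness of a method with $n$ adjoint queries. Let $\mathbb P_0$ and $\mathbb P_I$ be the laws of its data on $g_Z$ and $g_{Z-\gamma e_I}$. Orthonormalise the observed functionals successively, and let Π project onto their span in $\mathbb R^N$. The chain rule for relative entropy gives
$$\frac1N\sum_I\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_I)=50\gamma^2\sum_I\mathbb E_0|\Pi e_I|^2\le50\gamma^2n(m+1).$$
If this is at most $1/50$, Pinsker's inequality bounds the probability of (S8) by $0.1+C/N$. For large $d$, the worst-case expected error then exceeds $h/2$.

Choose the largest $d$ with $h\ge2\varepsilon$. Then $h$ has order ε and $d$ has order $\varepsilon^{-2/(k-1)}$. Therefore $n\ge c\varepsilon^{-2+2/(k-1)}$ is necessary. Since $k$ is arbitrary, the claim follows. ∎

**Proof of Theorem 5.1.** Let χ map the unit disc conformally onto Ω, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry its coefficients are real, and $s=\chi^{-1}(1)\in(0,1)$. Expand
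$$g(\chi(t)p)=\sum_jH_j(p)\,t^j.$$
Then $H_j=\sum_{k\le j}\gamma_{jk}Q_k$, where $\gamma_{jk}$ is the coefficient of $t^j$ in $\chi^k$. Cauchy's estimates give $\|H_j\|_\infty\le M$ and $|\gamma_{jk}|\le(1+\rho)^k$. By (F1), $g=\sum_js^jH_j$ converges in $C^1$, with tail beyond $K$ at most $CMs^{K/2}$.

Evaluate $Q_0$, estimate $Q_1,\dots,Q_K$ by Lemma S6, and substitute into the truncated series. This uses $CK^4n$ queries. The expected $C^1$ error is at most
$$CMs^{K/2}+MC^Kn^{-1/2},$$
with constants depending on $A$ and ρ. Take $K$ of order $\log(2M/\varepsilon)$ and $n=\lceil(2MC^K/\varepsilon)^2\rceil$. ∎

**Proof of Corollary 5.2.** All minimisers lie in the ball of radius $R=1+\sqrt{\Phi(0)}$, which depends on neither $m$ nor ψ. We verify the conditions of Theorem 5.1 for $g(p)=\Phi(Rp)$. Put $\tilde\psi=R\psi$ and $\theta=\max(1,R\sigma)$.

Let $U_0=u(0)$. Define $U_k\in V\otimes(\mathbb R^m)^{\otimes k}$, componentwise, by
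$$\int_D\nabla U_k\cdot\nabla v=-\sum_{j=1}^k\frac1{j!}\int_D\tilde\psi^{\otimes j}\otimes(\nabla U_{k-j}\cdot\nabla v)\qquad(v\in V).$$
Let $\beta_k$ be the $L^2$ norm of $\nabla U_k$, with squares summed over all tensor entries. Orthogonal projection onto $\nabla V$ is a contraction, and $|\tilde\psi(x)^{\otimes j}|\le\theta^j$. Therefore
$$\beta_k\le\sum_{j=1}^k\frac{\theta^j}{j!}\,\beta_{k-j}.$$
Induction gives $\beta_k\le\beta_0(\theta/\log2)^k$.

For $|p|<\log2/\theta$, the series $\sum_kU_k[p^{\otimes k}]$ converges and solves the equation, so it equals $u(Rp)$. Applying $\mathcal O$, subtracting $y$ and squaring gives Taylor tensors of norm at most $C(k+1)(\theta/\log2)^k$. Symmetrisation does not increase this norm. Condition 1 holds with $A=2\theta/\log2$.

Take $\rho=1/\theta$. For $t\in\Omega$ and $p\in P$, the coefficient $e^{tp\cdot\tilde\psi}$ has modulus at most $e^{2\theta}$ and real part at least $e^{-2\theta}\cos1$. The Lax–Milgram theorem gives a uniformly bounded solution, holomorphic in $t$. Extending Φ as a sum of squares verifies condition 2.

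None of these constants depends on $m$. Apply Theorem 5.1 with accuracy $\varepsilon/2$, and return $R\hat p$, where $\hat p$ minimises $\hat g(p)+R^2|p|^2$ over $P$. ∎
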